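\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\DD}{{\mathcal D}}

\begin{document}
\title[Majority rule versus parsimony on Yule trees]{Majority rule always outperforms maximum parsimony on Yule trees under a 2-state symmetric model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The state of a character at the root of a phylogenetic tree can be estimated by counting the states at the leaves (majority rule), or by minimising the number of changes on the tree (maximum parsimony). On large Yule trees under the symmetric 2-state model, majority rule is known to be the better method when the ratio of speciation rate to substitution rate lies between 4 and 6, since parsimony then fails altogether. We ask whether there is any choice of rates and tree height for which parsimony is better, and we show that there is none. Extinction changes the answer. For birth--death trees with speciation rate $\lambda$, extinction rate $\mu<\lambda$ and sampling probability $\rho$, majority rule is better at all heights and all substitution rates precisely when $\rho\le 1-\mu/\lambda$. However the rates of speciation and extinction vary over time, the error probability of majority rule is at most $1.0741\ldots$ times that of parsimony, and this constant is optimal. The proof uses an interpolation for the characteristic function of the sum of the leaf states, a differential inequality for parsimony, and a single-crossing argument.
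\end{abstract}

\maketitle

\section{Introduction}

Suppose that a character with states $+1$ and $-1$ evolves along the edges of a rooted tree, switching state at rate $m>0$, and that we wish to recover its state at the root from its states at the leaves. {\em Majority rule} returns the state held by more of the leaves. {\em Maximum parsimony} returns the root state for which the leaf states can be explained with the fewest changes. Both methods settle ties by a fair coin.

On a fixed tree, either method can be almost always right while the other is little better than a guess \cite{gas2}. They are therefore usually compared on a random tree, and the standard choice is the Yule tree, which grows from one lineage for time $t$, each lineage splitting at rate $\lambda$. We write $M_t$ and $P_t$ for the probabilities that majority rule and parsimony, respectively, return the true root state. These probabilities average over both the tree and the substitutions.

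Gascuel and Steel \cite[Theorem 2.3]{gas} showed that $P_t\to\frac12$ as $t\to\infty$ when $\lambda<6m$, and that otherwise:
\begin{equation}\label{plimit}
\lim_{t\to\infty}P_t=\frac12+\frac12\sqrt{(1-6m/\lambda)(1-2m/\lambda)}.
\end{equation}
Mossel and Steel \cite{ms} showed that $M_t$ stays bounded away from $\frac12$ as soon as $\lambda>4m$. Thus majority rule wins when $4<\lambda/m<6$ and $t$ is large. It also did better in the simulations of \cite{gas2}, which used nine values of the ratio and trees with 10, 100 and 1000 leaves.

A comparison of thresholds says nothing about small trees, or about slowly evolving characters, for which both methods work and parsimony might be expected to be at its best. Is there {\em any} choice of $\lambda$, $m$ and $t$ for which parsimony is the more accurate method? The contest is close. If we let $m\to0$ and then $t\to\infty$, the two error probabilities turn out to have the same leading term, $2m/\lambda$.

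In this note, we show that the answer is no. For all $\lambda,m,t>0$, we prove that:
\[
M_t>\frac12+\frac12\left(\EE\, e^{4m\min\{\zeta,t\}}\right)^{-1/2}\ge P_t,
\]
where $\zeta$ is the sum of two independent exponential variables of rate $\lambda$ (Theorem~\ref{main}). The inequality $M_t>P_t$ also holds when speciation slows down over time. On the other hand, with complete sampling, an arbitrarily small extinction rate reverses it for suitable $m$ and $t$, and we determine exactly how much incomplete sampling is needed to restore it (Theorem~\ref{bd}). Such reversals are never large: for any time-dependent speciation rate, majority rule errs at most $7.5\%$ more often than parsimony, and we find the optimal constant (Theorem~\ref{ratio}).

Earlier quantitative results treat one method at a time. Parsimony is at least as accurate as a single leaf on clock-like trees \cite{fis}, and a general condition for it to beat guessing is given in \cite{roc}. For majority rule, the bound in \cite{ms} and the recent bounds for the related model on random recursive trees \cite{add, kar} rest on second moments. Here we need a bound that has the correct leading constant and is accurate at every finite height, so we work with the whole characteristic function. The main step is to replace the substitutions nearest the root by a single burst of noise, and to slide this burst down to the leaves, where the accuracy can be computed exactly. The resulting bound also strengthens the one in \cite{ms}.

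\subsection{Preliminaries}

We allow the speciation rate to be any positive continuous function $\lambda(s)$ of the time $s\in[0,t]$, where $t>0$. The root is the starting point of the single initial lineage and, by symmetry, we take its state to be $+1$.

It is convenient to rescale time so that lineages split at rate 1. A point at time $s$ has {\em depth} $y=\int_0^s\lambda(s')\,ds'$. The leaves have depth $T=\int_0^t\lambda(s')\,ds'$, and a point of depth $y$ has {\em age} $a=T-y$. We write $\lambda_y$ for the original speciation rate at depth $y$. On the new scale, the substitution rate at age $a$ is $q(a)=m/\lambda_{T-a}$. A dot will always denote the derivative with respect to $a$. Let
\[
c(a)=\exp\left(-4\int_0^a q(a')\,da'\right)\quad\mbox{and}\quad w(y)=\frac{c(T-y)}{c(T)}.
\]
If depth $y$ corresponds to time $s$, then:
\begin{equation}\label{wdef}
w(y)=e^{4ms}\quad\mbox{and}\quad w'(y)=\frac{4m\,e^{4ms}}{\lambda(s)}.
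\end{equation}
We will bound the accuracy of each method by an integral against $w'$. The two integrands are:
\begin{equation}\label{kernels}
f(y)=(1+y)e^{-y}\quad\mbox{and}\quad g_T(y)=1-\left(\frac{1-e^{-y}}{1+e^{-y}-e^{-T}}\right)^2.
\end{equation}

\section{An upper bound on the accuracy of parsimony}

Consider the subtree descending from a lineage that is in state $+1$ at age $a$. Let $p_+(a)$, $p_-(a)$ and $E(a)$ be the probabilities that the set of most parsimonious states at its root is $\{+1\}$, $\{-1\}$ and $\{+1,-1\}$, respectively. By Fitch's rule \cite{fit}, the set at a split is the intersection of the two daughter sets if this is non-empty, and their union otherwise. Conditioning on the first event, as in \cite{gas}, gives:
\[
\dot p_\pm=-p_\pm+p_\pm^2+2p_\pm E+q(p_\mp-p_\pm),\qquad \dot E=-E+E^2+2p_+p_-.
\]
Put $\Delta=p_+-p_-$, so that $\Delta(T)=2P_t-1$. Since $p_++p_-=1-E$, we have:
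\begin{equation}\label{pars}
\dot\Delta=(E-2q)\Delta,\qquad 2\dot E=1-4E+3E^2-\Delta^2,
\end{equation}
with $\Delta(0)=1$ and $E(0)=0$. This system is almost linear when written in terms of $\Delta^{-2}$, which leads to the following bound.

\begin{proposition}\label{upper}
We have $P_t>\frac12$ and
\[
(2P_t-1)^{-2}\ge 1+\int_0^T f(y)\,w'(y)\,dy.
\]
\end{proposition}

\begin{proof}
The first equation in (\ref{pars}) shows that $\Delta>0$. Let $V=\Delta^{-2}$ and $W=(1-2E)V$. Then (\ref{pars}) gives $\dot V+(1-4q)V=W$, and
\[
\dot W+(1-4q)W=\left((1-2E)^2-2\dot E\right)V=1+E^2V\ge1.
\]
The integrating factor for both equations is $e^ac(a)$. Hence the function $e^ac(a)V(a)$ has first derivative $e^ac(a)W(a)$, and its second derivative is at least $e^ac(a)$. As $V(0)=W(0)=1$, Taylor's formula yields:
\[
e^Tc(T)V(T)\ge 1+T+\int_0^T(T-a)e^ac(a)\,da.
\]
Dividing by $e^Tc(T)$ and putting $y=T-a$, we obtain:
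\[
V(T)\ge f(T)w(T)+\int_0^T ye^{-y}w(y)\,dy.
\]
Since $f'(y)=-ye^{-y}$ and $f(0)=w(0)=1$, an integration by parts completes the proof.
\end{proof}

\section{Characteristic function calculation}

Let $S(a)$ be the sum of the states at the leaves that descend from a lineage in state $+1$ at age $a$, and let $\phi(a,u)=\EE[e^{iuS(a)}]$ for $0\le u\le\pi$. A split replaces the sum by two independent copies added together, and a substitution changes its sign. Therefore:
\begin{equation}\label{phi}
\dot\phi=\phi^2-\phi+q(\bar\phi-\phi),\qquad \phi(0,u)=e^{iu}.
\end{equation}
Writing $\phi=1-z+ib$ with $z$ and $b$ real, this becomes:
\begin{equation}\label{zb}
\dot z=z-z^2+b^2,\qquad \dot b=(1-2z-2q)\,b,
\end{equation}
with $z(0,u)=1-\cos u$ and $b(0,u)=\sin u$. The solution depends smoothly on $u$. We have $z\ge0$ throughout, $z,b>0$ for $0<u<\pi$, and $b=0$ for $u\in\{0,\pi\}$. If we define
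\[
Q(a,u)=\exp\left(2\int_0^a z(a',u)\,da'\right),
\]
then the second equation in (\ref{zb}) integrates to:
\begin{equation}\label{bQ}
b=\frac{e^a\sqrt{c(a)}\,\sin u}{Q}.
\end{equation}

For every integer $k$, we have the classical formula ${\rm sgn}(k)=\frac1\pi\int_0^\pi\sin(ku)\cot(u/2)\,du$. The integrand is at most $2|k|$ in absolute value, and $\EE|S(T)|\le e^T$, so we may put $k=S(T)$ and take expectations under the integral. By Eqn.~(\ref{bQ}):
\begin{equation}\label{invert}
2M_t-1=\EE[{\rm sgn}\,S(T)]=e^T\sqrt{c(T)}\cdot\frac1\pi\int_0^\pi\frac{1+\cos u}{Q(T,u)}\,du.
\end{equation}

We will need just one fact about the shape of the curve $u\mapsto\phi(a,u)$. Let $\DD$ denote the operator $\sin u\,\partial/\partial u$, and let $\gamma=\gamma(a)=2-e^{-a}$.

\begin{lemma}\label{shape}
For all $a\in[0,T]$, $u\in(0,\pi)$ and $h\ge0$:
\[
\DD\log\frac{b}{1+hz}\le\frac{1-(h+\gamma)z}{1+hz}.
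\]
\end{lemma}

\begin{proof}
Put $r=b/z$ and $\omega=(z^2+b^2)/z=z(1+r^2)$. At age 0, we have $r=\cot(u/2)$ and $\omega=2$, and Eqn.~(\ref{zb}) gives:
\begin{equation}\label{romega}
\frac{\dot r}{r}=-\omega-2q,\qquad \frac{\dot\omega}{\omega}=1-\omega-\frac{4q\,r^2}{1+r^2}.
\end{equation}
The second equation shows that the derivative of $1/\omega$ is at least $1-1/\omega$. Hence $1/\omega\ge1-\frac12e^{-a}$, that is:
\begin{equation}\label{omegabound}
\gamma\omega\le2.
\end{equation}

Next, let $J=-\DD\log r$ and $K=\DD\log\omega$. At age 0, we have $J=1$ and $K=0$. Applying $\DD$ to (\ref{romega}), we obtain:
\[
\dot J=\omega K,\qquad \dot K=\frac{8q\,r^2}{(1+r^2)^2}\,J-\omega K.
\]
This is a linear system with non-negative off-diagonal coefficients, so $J$ and $K$ remain non-negative. The first equation then shows that:
\begin{equation}\label{Jbound}
J\ge1.
\end{equation}

Finally, let $A=1-\gamma z-\DD\log b$, which vanishes at age 0. By (\ref{zb}), the derivative of $\DD\log b$ with respect to $a$ is $-2z\,\DD\log z$, and
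\[
\DD\log z=J+\DD\log b=J+1-\gamma z-A.
\]
Using $\dot\gamma=2-\gamma$, we find that:
\begin{align*}
\dot A&=-(2-\gamma)z-\gamma(z-z^2+b^2)+2z(J+1-\gamma z-A)\\
&=z(2J-\gamma\omega)-2zA.
\end{align*}
By (\ref{omegabound}) and (\ref{Jbound}), we have $\dot A\ge-2zA$, and so $A\ge0$. Consequently:
\[
(1+hz)\,\DD\log\frac{b}{1+hz}=\DD\log b-hzJ\le1-\gamma z-hz,
\]
as required.
\end{proof}

\section{A lower bound on the accuracy of majority rule}

We now prove the counterpart of Proposition~\ref{upper}.

\begin{proposition}\label{lower}
We have $M_t>\frac12$ and
\[
(2M_t-1)^{-2}\le 1+\int_0^T g_T(y)\,w'(y)\,dy.
\]
\end{proposition}

\begin{proof}
We interpolate between the integral in (\ref{invert}) and one that can be evaluated. Define the following functions of the age $a$:
\[
h=e^{T-a}-1,\qquad n=e^T+e^a-1,\qquad \kappa=\int_a^T\left(\frac{e^T-e^{a'}}{n(a')}\right)^2\left(-\dot c(a')\right)da'.
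\]
Notice that $n=e^a(h+\gamma)$. Let $\ell=1+hz$, and put:
\[
F=Q\,(\ell^2+h^2b^2),\qquad G=F-\frac{\kappa n^2\sin^2u}{Q}.
\]
By (\ref{bQ}), we can also write:
\begin{equation}\label{Gform}
G=Q\,(\ell^2+\eta b^2),\quad\mbox{where}\quad \eta=\eta(a)=h^2-\frac{\kappa n^2}{e^{2a}c}.
\end{equation}
Both $c$ and $(e^T-e^a)/n$ are non-negative and decreasing in $a$. Thus $0\le\kappa\le c\,(e^T-e^a)^2/n^2$, which gives $\eta\ge0$. In particular, $G\ge1$, and the function
\[
I(a)=\frac1\pi\int_0^\pi\frac{1+\cos u}{G(a,u)}\,du
\]
may be differentiated under the integral sign. At $a=T$, we have $h=\kappa=0$ and $G=Q$, so Eqn.~(\ref{invert}) reads:
\begin{equation}\label{IT}
2M_t-1=e^T\sqrt{c(T)}\,I(T).
\end{equation}
(Informally, $G(a,u)$ is the value that $Q(T,u)$ would take if all substitutions older than $a$ were replaced by one burst at age $a$, of a strength determined by $\kappa$.)

We claim that $I$ is non-decreasing. Let $\psi=1+h(1-\phi)=\ell-ihb$, so that $F=Q|\psi|^2$. From Eqn.~(\ref{phi}) and $\dot h=-(1+h)$, we get $\dot\psi=-(1-\phi)\psi+2iqhb$. Hence $|\psi|^2$ has derivative $-2z|\psi|^2-4qh^2b^2$. Since $\dot Q=2zQ$, it follows from (\ref{bQ}) that:
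\[
\dot F=-4qh^2b^2Q=\dot c\,(e^T-e^a)^2\,\frac{\sin^2u}{Q}=\dot\kappa\,\frac{n^2\sin^2u}{Q}.
\]
The terms involving $\dot\kappa$ therefore cancel in $\dot G$, leaving:
\[
\dot G=-\kappa\sin^2u\;\frac{\partial}{\partial a}\left(\frac{n^2}{Q}\right)=-\frac{2\kappa n e^a\sin^2u}{Q}\,\bigl(1-(h+\gamma)z\bigr).
\]
Let $v=b/\ell$. Using (\ref{Gform}), and eliminating $Q$ by (\ref{bQ}), we obtain:
\begin{equation}\label{Idot}
\dot I=\frac{2\kappa n}{\pi e^{2a}c^{3/2}}\int_0^\pi\frac{v^3}{(1+\eta v^2)^2}\cdot\frac{1-(h+\gamma)z}{\ell}\cdot\frac{1+\cos u}{\sin u}\,du.
\end{equation}
By Lemma~\ref{shape}, the middle factor of the integrand is at least $(\sin u/v)\,\partial v/\partial u$. With $a$ fixed, put $\Xi(v)=\int_0^v\xi^2(1+\eta\xi^2)^{-2}\,d\xi$. The integral in (\ref{Idot}) is then at least
\[
\int_0^\pi(1+\cos u)\,\frac{\partial}{\partial u}\Xi(v)\,du=\int_0^\pi\Xi(v)\sin u\,du\ge0,
\]
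where the boundary terms vanish because $v=0$ at $u=0$ and $u=\pi$. This proves the claim.

It remains to evaluate $I(0)$. At age 0, we have $Q=1$, $z=1-\cos u$ and $b=\sin u$. The substitution $\xi=\tan(u/2)$ gives:
\[
I(0)=\frac4\pi\int_0^\infty\frac{d\xi}{\left(1+(1+2h)\xi^2\right)^2+4\eta\xi^2}=\frac1{\sqrt{1+2h+\eta}},
\]
by the standard integral $\int_0^\infty(1+\alpha\xi^2+\beta^2\xi^4)^{-1}d\xi=\frac\pi2(\alpha+2\beta)^{-1/2}$ for $\alpha,\beta>0$. Here $h=e^T-1$ and $\eta=h^2-\kappa(0)e^{2T}$, so that $1+2h+\eta=e^{2T}(1-\kappa(0))$. Since $I(T)\ge I(0)>0$, Eqn.~(\ref{IT}) shows that $M_t>\frac12$, and that:
\[
(2M_t-1)^{-2}\le\frac{1-\kappa(0)}{c(T)}=1+\int_0^T\left(1-\left(\frac{e^T-e^a}{n(a)}\right)^2\right)\frac{-\dot c(a)}{c(T)}\,da.
\]
With $y=T-a$, the last integrand is $g_T(y)w'(y)$.
\end{proof}

\section{Majority rule versus parsimony}

By Propositions~\ref{upper} and~\ref{lower}, it is enough to compare $f$ with $g_T$. For large $T$, neither function dominates the other, but we have the following.

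\begin{lemma}\label{cross}
For every $T>0$, we have $\int_0^T(f-g_T)\,dy>0$. Moreover, there is a $y_0\in[0,T)$ for which $f\le g_T$ on $[0,y_0]$ and $f>g_T$ on $(y_0,T]$.
\end{lemma}

\begin{proof}
Put $\theta=1-e^{-T}$ and $x=e^{-y}$. Direct integration gives:
\[
\int_0^Tf\,dy=2\theta+(1-\theta)\log(1-\theta)=\theta+\sum_{j\ge1}\frac{\theta^{j+1}}{j(j+1)},
\]
and, by partial fractions:
\begin{align*}
\int_0^Tg_T\,dy&=(1+\theta)\int_{1-\theta}^1\frac{2x+\theta-1}{x(x+\theta)^2}\,dx\\
&=1+\theta+\frac{1-\theta^2}{\theta^2}\log(1-\theta^2)=\theta+\sum_{j\ge1}\frac{\theta^{2j}}{j(j+1)}.
\end{align*}
As $0<\theta<1$, the first assertion follows by comparing the two series term by term.

For the second assertion, observe that $1-g_T=(1-x)^2(x+\theta)^{-2}$, while
\[
1-f=1-x+x\log x=(1-x)^2\,\Psi(x),\quad\mbox{where}\quad\Psi(x)=\int_0^1\frac{1-\xi}{1-\xi+\xi x}\,d\xi.
\]
Thus $f(0)=g_T(0)$, and for $y>0$ the difference $f-g_T$ has the same sign as $\Psi(x)^{-1/2}-x-\theta$. The Cauchy--Schwarz inequality gives $2(\Psi')^2\le\Psi\Psi''$. Hence $1/\Psi$ is concave, and so is its square root. The function $\Psi(x)^{-1/2}-x-\theta$ is therefore concave on $[1-\theta,1]$. It is positive at $x=1-\theta$, because $\Psi<1$. The set on which it is positive is thus a relatively open interval containing $1-\theta$, and this endpoint corresponds to $y=T$.
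\end{proof}

Our main result now follows by a single-crossing argument of the kind used in \cite{kn}.

\begin{theorem}\label{main}
Let $M_t$ and $P_t$ be the probabilities that majority rule and maximum parsimony recover the root state of a pure-birth tree grown from one lineage for time $t>0$, under the 2-state symmetric model with substitution rate $m>0$.
\begin{itemize}
\item[(i)] If $\lambda(s)e^{-4ms}$ is non-increasing on $[0,t]$, then $M_t>P_t$.
\item[(ii)] In particular, for a Yule tree with any constant speciation rate $\lambda$:
\begin{equation}\label{sandwich}
M_t>\frac12+\frac12\left(\EE\, e^{4m\min\{\zeta,t\}}\right)^{-1/2}\ge P_t,
\end{equation}
where $\zeta=\zeta_1+\zeta_2$, and $\zeta_1,\zeta_2$ are independent exponential variables of rate $\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
By Eqn.~(\ref{wdef}), the hypothesis of (i) says that the positive function $w'$ is non-decreasing. With $y_0$ as in Lemma~\ref{cross}, we then have $(f-g_T)(w'-w'(y_0))\ge0$ on $[0,T]$, and so:
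\[
\int_0^T(f-g_T)\,w'\,dy\ge w'(y_0)\int_0^T(f-g_T)\,dy>0.
\]
Combining this with Propositions~\ref{upper} and~\ref{lower} gives:
\[
(2M_t-1)^{-2}<1+\int_0^Tf\,w'\,dy\le(2P_t-1)^{-2},
\]
which proves (i). If $\lambda$ is constant, then $y=\lambda s$ and $f(y)=\PP[\zeta>s]$. The middle term is then $1+\int_0^t4me^{4ms}\,\PP[\zeta>s]\,ds=\EE\,e^{4m\min\{\zeta,t\}}$, which proves (ii).
\end{proof}

When $\lambda>4m$, the middle term of (\ref{sandwich}) decreases to $\frac12+\frac12(1-4m/\lambda)$ as $t\to\infty$. The expression under the square root in (\ref{plimit}) equals $(1-4m/\lambda)^2-(2m/\lambda)^2$. Hence the advantage of majority rule does not vanish on large trees: $\liminf_{t\to\infty}(M_t-P_t)>0$ for every ratio $\lambda/m>4$.

Notice also that $\min\{\zeta,t\}\le\min\{\zeta_1,t\}+\min\{\zeta_2,t\}$. For $\lambda>4m$, inequality (\ref{sandwich}) therefore implies:
\[
2M_t-1>\left(\EE\, e^{4m\min\{\zeta_1,t\}}\right)^{-1}=\frac{\lambda-4m}{\lambda-4me^{-(\lambda-4m)t}},
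\]
which is the bound in \cite[Theorem 4.2]{ms}. In the arXiv version of that paper, the second moment is a sum over ordered pairs of leaves, so the source term in its Eqn.~(7) should be doubled, as the case $m=0$ shows. This leaves the threshold unchanged but halves the limiting bound on $2M_t-1$ obtained by that method. The argument above shows that the bound is nevertheless true as stated.

\section{Extinction and variable rates}

To see that some condition on $\lambda(s)$ is needed in Theorem~\ref{main}, we compute both error probabilities at low substitution rates. Let
\[
g_\infty(y)=1-\left(\frac{1-e^{-y}}{1+e^{-y}}\right)^2=\frac{4e^{-y}}{(1+e^{-y})^2}.
\]
Both $f$ and $g_\infty$ have integral 2 over $[0,\infty)$. In view of the next lemma, this accounts for the common leading term $2m/\lambda$ mentioned in the Introduction.

\begin{lemma}\label{first}
Fix $t$ and the function $\lambda(s)$. Then, as $m\to0$:
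\[
1-P_t=m\int_0^T\frac{f(y)}{\lambda_y}\,dy+O(m^2),\qquad 1-M_t=m\int_0^T\frac{g_T^*(y)}{\lambda_y}\,dy+O(m^2),
\]
where the function $g_T^*$ depends only on $T$, and satisfies $0\le g_\infty-g_T^*\le5e^{-T}$.
\end{lemma}

\begin{proof}
Given the tree, the substitutions form a Poisson process of rate $m$ on its edges. The total edge length is at most $t$ times the number of leaves, so it has a finite second moment. Neither method errs if there is no substitution. Up to $O(m^2)$, each error probability is therefore $m$ times the expected integral, over the points of the tree, of the probability that a lone substitution at that point causes an error. The element of length is $ds=dy/\lambda_y$.

By Fitch's rule, a lone substitution misleads parsimony with probability 1 if no split precedes it on its lineage, with probability $\frac12$ if exactly one does, and with probability 0 otherwise. At depth $y$, the expected numbers of lineages of the first two kinds are $e^{-y}$ and $2ye^{-y}$. This gives the first formula.

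For majority rule, let $0<y<T$ and $x=e^{-y}$. There are $k$ lineages at depth $y$ with probability $x(1-x)^{k-1}$. Their numbers of descendant leaves $N_1,\dots,N_k$ are independent, with $\PP[N_i>j]=\sigma^j$ for $j\geq 0$, where $\sigma=1-e^{-T}/x$. Put $\chi=\EE[\sigma^{N_i}]=\sigma/(1+\sigma)$ and $R=N_2+\dots+N_k$. A lone substitution on the first lineage always causes an error if $k=1$. If $k\ge2$, it does so with probability:
\[
\tfrac12\PP[N_1>R]+\tfrac12\PP[N_1\ge R]=\tfrac12(1+\sigma^{-1})\chi^{k-1}=\tfrac12\chi^{k-2}.
\]
This gives the second formula, with:
\[
g_T^*(y)=x+\frac x2\sum_{k\ge2}k(1-x)^{k-1}\chi^{k-2}.
\]
If we replace $\chi$ by $\frac12$, the right side becomes $g_\infty(y)$. Now $0\le\frac12-\chi\le e^{-T}/(2x)$, and on $[0,\frac12]$ the derivative of the sum with respect to $\chi$ lies between 0 and $\sum_{k\ge3}k(k-2)2^{3-k}=20$. The stated bounds on $g_\infty-g_T^*$ follow.
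\end{proof}

Now consider a birth--death process with constant speciation rate $\lambda$ and extinction rate $\mu\in[0,\lambda)$, run from one lineage for time $t$. Each species alive at time $t$ is sampled independently with probability $\rho\in(0,1]$, and we condition on the sample being non-empty. Both methods are applied to the {\em reconstructed tree}, which joins the root to the sampled species.

We use the following standard description of this tree (see \cite{nee}, and \cite{ign, lam} for incomplete sampling). Let $U(\tau)$ be the probability that a lineage alive at time $t-\tau$ has a sampled descendant, so that $U'=(\lambda-\mu)U-\lambda U^2$ and $U(0)=\rho$. Then the reconstructed tree is a pure-birth tree with speciation rate $\lambda^*(s)=\lambda U(t-s)$.

\begin{theorem}\label{bd}
For the reconstructed birth--death tree, let $\epsilon=\mu-(1-\rho)\lambda$.
\begin{itemize}
\item[(i)] If $\epsilon\le4m$, then $M_t>P_t$ for all $t>0$.
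\item[(ii)] If $\epsilon>0$, then for every sufficiently large $t$ there is an $m_0>0$ such that $P_t>M_t$ whenever $0<m<m_0$.
\end{itemize}
In particular, majority rule is at least as accurate as parsimony for all $m$ and $t$ if and only if $\rho\le1-\mu/\lambda$. With complete sampling, this happens if and only if $\mu=0$.
\end{theorem}

\begin{proof}
Let $\delta=\lambda-\mu$, and define the depth $y$, and $T$ and $\lambda_y$, using the rate $\lambda^*$. The equation for $U$ gives $\frac{d}{ds}\log\lambda^*=\lambda^*-\delta$, with $\lambda^*(t)=\rho\lambda=\delta+\epsilon$. In terms of depth, this says that $d\lambda_y/dy=\lambda_y-\delta$, and so:
\[
\lambda_y=\delta+\epsilon e^{y-T}.
\]
Hence $\frac{d}{ds}\log\lambda^*=\epsilon e^{y-T}\le\max\{\epsilon,0\}$, and (i) follows from Theorem~\ref{main}(i).

For (ii), we have $\delta\le\lambda_y\le\lambda$, so $T\to\infty$ as $t\to\infty$. Using $\delta/\lambda_y=1-\epsilon e^{y-T}/\lambda_y$ and the bound on $g_\infty-g_T^*$, we obtain:
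\[
\delta\int_0^T\frac{f-g_T^*}{\lambda_y}\,dy\le5Te^{-T}+\int_0^T(f-g_\infty)\,dy-\epsilon e^{-T}\int_0^T\frac{e^y(f-g_\infty)}{\lambda_y}\,dy.
\]
The first integral on the right equals $4e^{-T}/(1+e^{-T})-(2+T)e^{-T}$, which is at most $2e^{-T}$. In the second, we have $e^yf\ge y$ and $e^yg_\infty\le4$. The right side is therefore at most:
\[
e^{-T}\left(5T+2+\frac{4\epsilon T}{\delta}-\frac{\epsilon T^2}{2\lambda}\right),
\]
which is negative for large $T$. For any such $T$, Lemma~\ref{first} shows that $1-P_t<1-M_t$ once $m$ is small enough.
\end{proof}

Finally, we determine the most that parsimony can ever gain. Let
\[
C_*=\max_{y\ge0}\frac{g_\infty(y)}{f(y)}=\max_{y\ge0}\frac{4}{(1+y)(1+e^{-y})^2}=1.0741\ldots.
\]
The maximum is attained at the positive root $y_*=1.2564\ldots$ of $e^y=1+2y$.

\begin{theorem}\label{ratio}
For every positive continuous speciation rate $\lambda(s)$, and all $m,t>0$:
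\[
1-M_t\le C_*\,(1-P_t).
\]
No smaller constant has this property.
\end{theorem}

\begin{proof}
The function $H(Y)=\frac12-\frac12(1+Y)^{-1/2}$ is increasing and concave on $[0,\infty)$, with $H(0)=0$. Let $Y=\int_0^Tf\,w'\,dy$. Since $g_T\le g_\infty\le C_*f$, Propositions~\ref{upper} and~\ref{lower} give:
\[
1-M_t\le H(C_*Y)\le C_*H(Y)\le C_*(1-P_t).
\]

For optimality, note that every positive continuous function $y\mapsto\lambda_y$ on $[0,T]$ arises from some speciation rate, by taking $s=\int_0^ydy'/\lambda_{y'}$. Given $T>y_*$, choose $1/\lambda_y$ to be a positive probability density that is concentrated near $y_*$, and then let $m\to0$. By Lemma~\ref{first}, the supremum of $(1-M_t)/(1-P_t)$ is at least $(g_\infty(y_*)-5e^{-T})/f(y_*)$. This tends to $C_*$ as $T\to\infty$.
\end{proof}

Theorem~\ref{ratio} also covers birth--death processes with continuous time-dependent rates $\lambda(s)>0$ and $\mu(s)\geq 0$ and incomplete sampling, since their reconstructed trees are again pure-birth trees \cite{lam, nee}. Our proofs use the fact that there are two states, and that the tree grows from one lineage for a fixed time. We do not know whether Theorem~\ref{main} extends to more than two states, to trees started from two lineages, or to trees conditioned on their number of leaves.

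\end{document}
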